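\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage[left=3cm,right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pull}{\ensuremath{\mathcal{PULL}}\xspace}
\newcommand{\push}{\ensuremath{\mathcal{PUSH}}\xspace}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Speed of Rumor Spreading in stochastic populations\\ for every noisy channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
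A few informed members of a well-mixed population must pass one bit to the others, but agents can only make noisy observations of random peers. Boczkowski, Feinerman, Korman and Natale showed that this takes linear time if every message can be mistaken for every other with constant probability. They argued that fast spreading needs either a noise-proof facet of the communication or some structural stability, and left the precise conditions open.

We determine these conditions in the synchronous \pull model with anonymous observations, known parameters and constant success probability. For $n$ agents, $s\le n/2$ sources and every memoryless channel with finitely many messages, the optimal number of rounds is, up to absolute constant factors,
\[
\int_s^n\frac{dm}{m\,\gamma(m^2/n)},
\]
where $\gamma$ is the largest skewed Le Cam divergence between two messages. The channel may depend on $n$ and may have continuous outputs. For a fixed channel and one source, it follows that logarithmic time is possible exactly when some message produces an observable event that another message cannot produce.

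We then quantify structural stability, for one source and a fixed positive noise matrix, by letting contacts last several rounds. Agents notice when a contact ends and may leave it early. We find the optimal time up to a factor $n^{o(1)}$ for every distribution of contact lifetimes. Deterministic lifetimes have a sharp threshold at $(\ln n)/K$, where $K$ is the largest Kullback--Leibler divergence between two messages. A fixed lifetime distribution permits polylogarithmic time if and only if its tail decays at most polynomially.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

In an ant nest or a school of fish, individuals learn about the world largely by watching whoever happens to be nearby. If these observations are reliable, a fact known to one of $n$ individuals reaches everybody in $O(\log n)$ rounds \cite{KSSV00}. If they are noisy, a rare true alarm competes with many false ones. Repetition does not readily help, because the next observation comes from somebody else.

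Boczkowski, Feinerman, Korman and Natale \cite{BFKN18} made this obstacle precise. In their noisy \pull model, if each message is received as each other message with probability at least $\delta$, then spreading a bit from $s$ sources takes $\Omega(n\delta/(s^2(1-2\delta)^2))$ rounds. They contrasted this with a particular non-uniform noise matrix, and with the \push model, both of which allow logarithmic time. They concluded that a system which spreads information quickly should have a facet of communication that noise cannot imitate, or else some stability in who interacts with whom.

The question behind their work is which systems can spread a rumor quickly, and the smallest entry $\delta$ of a noise matrix cannot settle it. That parameter vanishes as soon as one confusion is impossible, it has no useful value for continuous signals, and it does not measure stability. In this paper we identify the property of the noise that determines the spreading time, and use it to give an exact meaning to both alternatives.

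\subsection{The problem}

We describe the problem informally here; Section~\ref{sec:model} has the details. Among $n$ agents there are $s$ \emph{sources}, which know a uniformly random \emph{correct opinion} $\eta\in\{-1,+1\}$. In each round every agent displays a message from a finite alphabet $\Sigma$ and observes an agent chosen uniformly at random (u.a.r.). If the observed agent displays $a$, the observer receives a sample of a distribution $W_a$. It is not told whom it observed. We call $W=(W_a)_{a\in\Sigma}$ the \emph{channel} and the $W_a$ its \emph{rows}, and we always assume that the rows are not all equal. Agents share a clock and know $W$, $n$ and $s$. We write $T^*(W,n,s)$ for the least number of rounds in which a protocol can make a given non-source agent guess $\eta$ with probability at least $2/3$.

\begin{definition}[The credibility profile]\label{def:gamma}
For distributions $P,Q$ with densities $p,q$, and $0<x\le1$, let
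\[
D_x(P,Q)=\int\frac{x\,(q-p)^2}{p+xq}.
\]
The \emph{credibility profile} of $W$ is $\gamma(x)=\max_{a,b\in\Sigma}D_{\min\{x,1\}}(W_a,W_b)$, for $x>0$.
\end{definition}

Up to normalization, $D_x$ is the skewed Le Cam divergence (see \cite{PW17}). It has a simple meaning. Suppose that agents display an alarm $b$ or a neutral message $a$, with odds $x:1$. An observer computes the posterior probability that the agent it saw was alarmed. Then $D_x(W_a,W_b)/(1+x)$ is the amount by which a real alarm raises the expectation of this posterior. So $\gamma(x)$ measures how believable an alarm can be when alarms have frequency about $x$.

\subsection{Our contributions}

\subsubsection{A formula for every channel}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every channel $W$ and all $1\le s\le n/2$,
\[
c\,\cT\le T^*(W,n,s)\le C\,\cT,\qquad\text{where}\qquad
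\cT=\int_{s^2/n}^{n}\frac{dx}{x\,\gamma(x)}=2\int_s^n\frac{dm}{m\,\gamma(m^2/n)}.
\]
\end{theorem}

The constants do not depend on the alphabet or the channel, so both may vary with $n$. The formula says that the population behaves as if the number $m$ of informed agents doubled every $1/\gamma(m^2/n)$ rounds. The argument is $m^2/n$, and not $m/n$, because $m$ true alarms stand out collectively against about $m^2$ false ones.

The lower bound cannot be obtained by pooling all observations, which is the method of \cite{BFKN18}. Take a binary channel with flip probability $1/4$ in which, with probability $r\le1/2$, message $1$ produces a third symbol instead. Then $\gamma(x)=\Theta(x+r)$ for $x\le1$. For $s=1/r=n^{1/3}$, somebody who sees all observations learns $\eta$ in $O(1)$ rounds, whereas $T^*=\Theta(n^{1/3})$. Our proof splits the influence of the sources in two. The faint part is pooled. The conspicuous part spreads like an epidemic, and the boundary between the two parts moves as the epidemic grows.

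The protocol gives each agent a real number. An agent whose number is too large in absolute value gives the excess away through its display, and the others add an unbiased estimate of what was given away to their own numbers. The numbers flatten while their sum stays roughly constant. The difficulty is to lose only a constant factor of the sum over logarithmically many stages of noise and truncation. We show that the dynamics is monotone and contracts $\ell_1$ distances in expectation, which reduces its analysis to an energy inequality.

\subsubsection{Immunity to noise}

\begin{corollary}\label{cor:fixed}
Let $W$ be fixed, $s=1$ and $n\to\infty$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $T^*=O(\log n)$ if and only if there are messages $a,b$ and an event $E$ with $W_a(E)=0<W_b(E)$.
\item $T^*=\Theta(n)$ if $\chi^2(W_b\|W_a)<\infty$ for all $a,b$, and $T^*=o(n)$ otherwise.
\item If $W$ has finitely many outputs, then $T^*$ is either $\Theta(\log n)$ or $\Theta(n)$.
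\item If $W$ has two rows, exponential with means $1$ and $r>1$, then $T^*$ is $\Theta(n)$ for $r<2$, $\Theta(n/\log n)$ for $r=2$, and $\Theta(n^{1/(r-1)})$ for $r>2$.
\end{enumerate}
\end{corollary}

Part (a) turns the first alternative of \cite{BFKN18} into an equivalence. Part (d) shows its limits: with continuous signals, every exponent in $(0,1]$ occurs even though every observation is consistent with every message. We also obtain the order of $T^*$ for uniform noise in the whole range of parameters.

\begin{corollary}\label{cor:uniform}
Let $|\Sigma|\ge2$, let each message be received as each other message with probability exactly $\delta\ge0$, and let $\eps=1-|\Sigma|\delta>0$. For $1\le s\le n/2$,
\[
T^*=\Theta\Big(\frac{\delta\,n}{\eps^2s^2}+\frac{\delta+\eps}{\eps^2}\log\frac ns\Big).
\]
\end{corollary}

\subsubsection{Structural stability}

In the \emph{persistent}-\pull model, an agent keeps watching the same random partner for a random lifetime of $L$ rounds. It notices when the contact ends, and may end it early. Displays may change in every round, so information can be relayed along several contacts while they last. For a finite noise matrix with positive entries, put
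\[
\Lambda(\beta)=\max_{a,b}\,\ln\sum_y\frac{W_b(y)^{1+\beta}}{W_a(y)^{\beta}},\qquad
K=\max_{a,b}KL(W_b\|W_a),\qquad
\varphi(l)=\min_{0\le\beta\le1}n^{-\beta}e^{l\Lambda(\beta)}.
\]

\begin{theorem}\label{thm:persistent}
Fix a finite noise matrix with positive entries, let $s=1$ and let $n$ be large. For any law of $L$, possibly depending on $n$, the optimal time $T^*_L$ in persistent-\pull satisfies
\[
\Omega\Big(\frac1{\cE\log n}\Big)\le T_L^*\le\frac{e^{O(\sqrt{\log n})}}{\cE},\qquad\text{where }\cE=\E\,\varphi(L).
\]
Moreover, $T^*_L=O\big(\log^2n\,/\,\Pr(L\ge 2K^{-1}\ln n)\big)$. The constants depend only on $W$.
\end{theorem}

\begin{corollary}\label{cor:persistent}
In the setting of Theorem~\ref{thm:persistent}:
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $L=\lceil c\ln n\rceil$ for a constant $c>0$, then $T_L^*=n^{\max_{0\le\beta\le1}(\beta-c\Lambda(\beta))+o(1)}$. This is $n^{o(1)}$ if and only if $c\ge1/K$.
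\item If a contact survives each round with a fixed probability $p\in(0,1)$, then $T_L^*=n^{\min\{1,\beta^*\}+o(1)}$, where $\beta^*>0$ solves $\Lambda(\beta^*)=\ln(1/p)$.
\item If the law of $L$ is fixed, then $T_L^*=(\log n)^{O(1)}$ if and only if $\Pr(L\ge l)\ge l^{-O(1)}$ for all large $l$.
\end{enumerate}
\end{corollary}

For example, take binary messages flipped with probability $0.2$, and geometric lifetimes. The exponent equals $1$ until the mean lifetime reaches $13/9$ rounds. It is about $0.63$ at mean $2$ and about $0.12$ at mean $10$. By (c), heavy-tailed lifetimes give polylogarithmic time even when their mean is arbitrarily close to one round.

\subsubsection{Generalizations}

If agents make $k$ independent observations per round, the optimal time is $\Omega(\cT/k)$ and $O(\cT/k+\log(n/s))$. With $O(\log n/\gamma(1))$ additional rounds, our protocol makes all agents correct simultaneously with probability $0.9$. Repeating it $O(\log n)$ times and taking majorities makes them all correct with high probability.

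The protocol also tolerates some conflicting sources. This lets us treat the second model of \cite{BFKN18}, in which an observer can tell whether it is looking at a source. The lower bound given there for constant uniform noise is $\Omega((n/s^2)^{1/3})$, and we match it up to an additive logarithm.

\begin{corollary}\label{cor:detect}
If sources are reliably detectable, $W$ is fixed and $s\le\sqrt n$, then $O((n/s^2)^{1/3}+\log n)$ rounds suffice.
\end{corollary}

The corollaries are proved in Appendix~\ref{app:cor}. We have not optimized the absolute constants, and those of the protocol are very large.

\subsection{Related work}

The noisy \pull lower bound is due to \cite{BFKN18}; see also the journal version \cite{BNFK18}. For one source and binary messages flipped with constant probability, Clementi et al.\ \cite{CGNPST20} showed that $\Theta(n\log n)$ rounds are necessary and sufficient for success with high probability. The closest upper bound is that of D'Archivio, Korman, Natale and Vacus \cite{DKNV24}. For bounded alphabets, $s\le\sqrt n$, and confusion probabilities at most $\delta$, their protocol succeeds with high probability in $O\big((\delta n/(\eps^2s^2)+\sqrt n/s)\log n\big)$ rounds, where $\eps=1-|\Sigma|\delta$. This is optimal up to a logarithm for uniform noise that is not too weak. For binary messages with $\delta=n^{-0.9}$ and $s=1$, however, it gives $O(\sqrt n\log n)$, while $T^*=\Theta(n^{0.1})$. They also treat larger samples and a form of self-stabilization; we do not address the latter. Fast protocols for the noisy \push model appear in \cite{FHK17,FN19}. The second phase of our protocol is a version of the majority boosting used in \cite{FHK17,FN19,CGNPST20,DKNV24}. We know of no earlier characterization for general channels or for persistent contacts.

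Several of our tools come from elsewhere. Separating large likelihood ratios from small ones is standard in the detection of sparse mixtures \cite{DJ04,CW14}. Formulas that hold up to absolute constants for all pairs of distributions are known in centralized hypothesis testing, where quantizing each sample can cost a logarithmic factor \cite{PJL24}. Section~\ref{sec:decay} adapts the method of Evans and Schulman \cite{ES99}, as formulated by Polyanskiy and Wu \cite{PW17}; that pairs of inputs govern the contraction of information is shown in \cite{OP22}. Conservation of a sum is the principle of gossip averaging \cite{KDG03}, which has been studied with noisy real-valued messages in \cite{MMP19,GKSS26}. That monotone conservative maps contract $\ell_1$ distances was observed by Crandall and Tartar \cite{CT80}.

\section{Formal description of the models}\label{sec:model}

\subsection{Initial configuration}

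A set $S$ of $s$ sources is chosen u.a.r.\ among the $n$ agents, and $\eta\in\{-1,+1\}$ is chosen uniformly and independently. Each agent knows whether it is a source, and sources know $\eta$. All our bounds in fact hold for each fixed $S$.

\subsection{Alphabet and noisy messages}

The alphabet $\Sigma$ is finite, of any size. The rows $W_a$ are distributions on a standard Borel space, with densities $w_a$ with respect to a common measure. We use the convention $0/0=0$. The noise in different observations is independent. We write $TV$, $KL$ and $\chi^2$ for the usual divergences, with natural logarithms, and recall that $2\,TV^2\le KL\le\chi^2$.

\begin{lemma}\label{lem:basic}
Let $0<x\le1$. For distributions $P,Q$ put $\psi=xq/(p+xq)\in[0,1]$ and $\rho=\E_Q\psi-\E_P\psi$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item We have $\rho=D_x(P,Q)/(1+x)$. Under $(1-\pi)P+\pi Q$, the variance of $\psi$ is at most $(x+\pi)\rho$, and the law of $\psi$ increases stochastically with $\pi$.
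\item On $(0,\infty)$, the function $\gamma$ is nondecreasing, $x\mapsto\gamma(x)/x$ is nonincreasing, and $0<\gamma\le2$. If $P,Q$ are mixtures of rows of $W$, then $D_x(P,Q)\le\gamma(x)$.
\item Let $\Gamma(x)=\max_{a,b}\E_{W_b}\min\{1,xw_b/w_a\}$. Then $\gamma(x)/4\le\Gamma(x)\le2(1+1/\gamma(1))\,\gamma(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=x/(1+x)$. Then $\psi-\lambda=\lambda(q-p)/(p+xq)$, and hence
\[
\rho=\frac{D_x}{1+x},\qquad\int(\psi-\lambda)^2(p+xq)=\lambda\rho,\qquad\int(\psi-\lambda)(p+xq)=0.
\]
The second identity gives $\E_P(\psi-\lambda)^2\le x\rho$ and $\E_Q(\psi-\lambda)^2\le\rho$, which proves the variance bound. For $0\le t<1$, the set $\{\psi>t\}$ has the form $\{q>cp\}$, so $Q$ gives it at least as much mass as $P$. This proves (a).

In (b), both monotonicity statements hold for the integrand, and $D_x=(1+x)\rho\le2$. The statement on mixtures follows from the joint convexity of $(y,z)\mapsto y^2/z$.

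The first and third identities give $\E_Q\psi=\lambda+D_x/(1+x)^2$. Part (c) follows, because $\psi\le\min\{1,xq/p\}\le2\psi$ and $\lambda\le x\le\gamma(x)/\gamma(1)$.
\end{proof}

\subsection{Random interaction patterns}

\begin{itemize}[noitemsep]
\item \emph{Parallel}-\pull. This is the default model. In each round, each agent independently observes an agent chosen u.a.r., possibly itself. Given the displays $(\sigma_v)_v$, the $n$ observations are therefore independent samples of $\frac1n\sum_vW_{\sigma_v}$.
\item \emph{Parallel}-$\pull(k)$. Each agent makes $k$ independent observations of this kind per round.
\item \emph{Persistent}-\pull. Each agent goes through a sequence of contacts, the first of which starts in round $1$. Each contact has an independent uniform partner and an independent lifetime distributed as $L\in\{1,2,\dots\}$. In each round the agent observes its current partner. A contact ends when its lifetime expires, or earlier if the observer so decides. The observer knows this, and its next contact starts in the next round.
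\end{itemize}

In all models, agents do not learn who observes them or whom they observe.\footnote{The liberal assumptions listed in \cite{BFKN18} let an observer read the identity of the observed agent, but the testing problem analyzed there contains only the received symbols. We follow that analysis, and the model of \cite{DKNV24}. We do not claim our lower bounds for a model that attaches a noiseless identity to each observation.}

\subsection{Liberal assumptions}

In the lower bounds, agents have unlimited memory and computational power, may run different programs, and share a random string. The actions of a non-source are functions of this string and of its own past observations. The actions of a source may also depend on $\eta$, on $S$ and on the past observations of all agents. We call the list of all observations the \emph{transcript}.

The protocol needs much less. All agents run the same program, using a round counter, private coins and a constant number of real variables.

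\subsection{Convergence and time complexity}

As in \cite{BFKN18}, a protocol \emph{converges} in $T$ rounds if a specified non-source agent then guesses $\eta$ correctly with probability at least $2/3$. This requires the laws of its view under $\eta=+1$ and $\eta=-1$ to be at total variation distance at least $1/3$.

\section{The lower bounds}\label{sec:lower}

The lower bound of Theorem~\ref{thm:main} combines two statements.

\begin{theorem}\label{thm:early}
If $1000s^2\le n$, then $\displaystyle T^*\ge\frac1{96}\int_{1000s^2/n}^1\frac{dx}{x\gamma(x)}$.
\end{theorem}

\begin{theorem}\label{thm:late}
For all $1\le s<n$, we have $\displaystyle T^*\ge\frac{\ln(n/s)}{9\gamma(1)}$.
\end{theorem}

To combine them, recall that $\gamma(x/1000)\ge\gamma(x)/1000$. The part of $\cT$ with $x\le1/1000$, if there is one, is thus at most $1000$ times the integral in Theorem~\ref{thm:early}. The remaining part is at most $2000\ln(n/s)/\gamma(1)$. Hence $\cT=O(T^*)$. A round of parallel-$\pull(k)$ can be simulated by $k$ rounds with frozen displays, which gives the bound $\Omega(\cT/k)$ in that model.

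\subsection{Splitting a perturbation}

Suppose that a fraction $\eps$ of the agents change their displays. The next lemma splits the resulting change in the law of an observation into a part that is small in $\chi^2$ and a part that is rarely seen.

\begin{lemma}\label{lem:split}
Let $Q,P_0,P_1$ be mixtures of rows of $W$, and let $\eps\ge0$ be such that $Q'=Q+\eps(P_1-P_0)$ is a distribution. For every $0<x\le1$ there is a distribution $\tilde Q$ with
\[
TV(Q',\tilde Q)\le24\,\eps\,\gamma(x)\qquad\text{and}\qquad\chi^2(\tilde Q\|Q)\le24\,\eps^2\gamma(x)/x.
\]
\end{lemma}

\begin{proof}
At each point of the output space, define $h(z)=xz^2/\max\{q,x|z|\}$. This function is nondecreasing in $|z|$ and satisfies $h(2z)\le4h(z)$, so $h(z-z')\le4h(z)+4h(z')$. Since $q+xp_i\le3\max\{q,x|p_i-q|\}$, Lemma~\ref{lem:basic}(b) gives $\int h(p_i-q)\le3D_x(Q,P_i)\le3\gamma(x)$. Thus $d=p_1-p_0$ satisfies $\int h(d)\le24\gamma(x)$.

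Let $E=\{x|d|\le q\}$. Obtain $\tilde d$ from $d\mathbf 1_E$ by scaling down its positive or its negative part so that $\int\tilde d=0$. Put $\tilde q=q+\eps\tilde d$. This is a density, since it lies pointwise between $q$ and $q'$. We have
\[
\chi^2(\tilde Q\|Q)\le\eps^2\int_E\frac{d^2}q=\frac{\eps^2}x\int_Eh(d).
\]
The scaling removes mass $|\int_Ed|=|\int_{E^c}d|$. Hence $\int|d-\tilde d|\le2\int_{E^c}|d|$, and $TV(Q',\tilde Q)\le\eps\int_{E^c}h(d)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:early}}

Fix $S$ and the random string, and number the rounds from $0$. Define deterministic sequences by $G_0=1$ and
\[
x_t=\frac{1000s^2}{n}\,G_t^4,\qquad g_t=24\gamma(x_t)\le48,\qquad G_{t+1}=(1+g_t)G_t.
\]
Let $T\ge1$ be the first index with $x_T>1$. Since $\gamma$ is nondecreasing,
\[
\int_{x_t}^{x_{t+1}}\frac{dx}{x\gamma(x)}\le\frac{4\ln(1+g_t)}{\gamma(x_t)}\le96.
\]
So $T$ is at least the claimed bound. It remains to show that $T$ rounds do not suffice.

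\paragraph{The shadow transcript.}
We construct together a \emph{true} transcript, which is an execution with $\eta=+1$, and a \emph{shadow} transcript. Let $I_t$ consist of the sources and of the agents whose true and shadow observations have differed before round $t$.

In round $t$, let $\sigma_v$ be the display of $v$ computed from the true transcript with $\eta=+1$. Let $\tilde\sigma_v$ be its display computed from the shadow transcript with $\eta=-1$. Put
\[
Q_t'=\frac1n\sum_vW_{\sigma_v},\qquad Q_t=\frac1n\sum_vW_{\tilde\sigma_v}.
\]
The two displays agree outside $I_t$. So Lemma~\ref{lem:split} applies with $\eps=|I_t|/n$ and $x=x_t$, and gives a distribution $\tilde Q_t$. Independently for each agent, draw its true and shadow observations from a maximal coupling of $Q'_t$ and $\tilde Q_t$. The true transcript then has the required law.

\paragraph{Few agents see a difference.}
Given the past, the agents outside $I_t$ join it independently, each with probability at most $g_t|I_t|/n$. The number that join has mean and variance at most $g_t|I_t|$. Since $(1+g)^2+g\le(1+g)^3$, induction gives
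\[
\E|I_t|\le sG_t,\qquad\E|I_t|^2\le s^2G_t^3.
\]
As $x_{T-1}\le1$, we have $G_{T-1}^2\le G_{T-1}^4\le n/(1000s^2)$. So every non-source $u$ satisfies
\begin{equation}\label{eq:differ}
\Pr(u\in I_T)\le\sum_{t<T}\frac{g_t\,sG_t}n\le\frac{sG_T}n\le\frac{49\,sG_{T-1}}n\le\frac{49}{\sqrt{1000n}}\le0.049.
\end{equation}

\paragraph{The shadow resembles an execution with $\eta=-1$.}
In such an execution, if the transcript so far equals the shadow transcript, the next round has law $Q_t^{\otimes n}$. Given both pasts, the next shadow round has law $\tilde Q_t^{\otimes n}$. By the chain rule and the convexity of $KL$, the divergence of the shadow transcript from an execution with $\eta=-1$ is at most
\[
\sum_{t<T}n\,\E\,\chi^2(\tilde Q_t\|Q_t)\le\sum_{t<T}\frac{g_t\,\E|I_t|^2}{n\,x_t}\le\frac1{1000}\sum_{t<T}\frac{g_t}{G_t}\le0.049.
\]
The last step uses $g_t/G_t=(1+g_t)(1/G_t-1/G_{t+1})$.

By Pinsker's inequality and \eqref{eq:differ}, the views of $u$ under the two opinions are at total variation distance at most $0.049+\sqrt{0.049/2}<1/3$. \qed

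\subsection{Proof of Theorem \ref{thm:late}}\label{sec:decay}

We follow the percolation argument of \cite{ES99,PW17}, with variance in place of mutual information. Put $\kappa=\min\{1,\gamma(1)\}$.

\begin{claim}\label{claim:sdpi}
If $\sigma$ is a random message and $Y$ is drawn from $W_\sigma$, then $\Var\E[f(\sigma)\mid Y]\le\kappa\Var f(\sigma)$ for every $f$.
\end{claim}

\begin{proof}
The bound with $1$ in place of $\kappa$ is trivial. Assume $\E f=0$, and put $h=\E[f\mid Y]$ and $\bar h(a)=\int hw_a$. By Cauchy--Schwarz,
\[
(\bar h(a)-\bar h(b))^2\le\gamma(1)\int h^2(w_a+w_b).
\]
Averaging over two independent copies of $\sigma$ gives $\Var\bar h\le\gamma(1)\E h^2$. Hence $(\E h^2)^2=(\E f\bar h)^2\le\Var f\cdot\gamma(1)\E h^2$.
\end{proof}

Fix $S$, the random string, and who observes whom in every round. Order the observations chronologically, breaking ties arbitrarily. For a set $U$ of observations, with received values $Y_U$, put $\iota(U)=\E\big[\E[\eta\mid Y_U]^2\big]$. For an observation $e$, let $H(e)$ be the set of observations made in earlier rounds by the agent observed in $e$. Define $p(e)=\kappa$ if that agent is a source, and $p(e)=\kappa\,p(H(e))$ otherwise, where $p(U)=\sum_{e\in U}p(e)$.

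We claim that $\iota(U)\le p(U)$. This is clear for $U=\emptyset$, and we use induction on the last element $e$ of $U$. Let $U'=U\setminus\{e\}$, let $\sigma$ be the message observed in $e$, and let $f=\E[\eta\mid Y_{U'},\sigma]$. Then $\E[\eta\mid Y_U]=\E[f\mid Y_U]$. Applying Claim~\ref{claim:sdpi} conditionally on $Y_{U'}$ gives
\[
\iota(U)\le(1-\kappa)\,\iota(U')+\kappa\,\E f^2.
\]
If the observed agent is a source, use $\E f^2\le1$. Otherwise $\sigma$ is a function of $Y_{H(e)}$, so $\E f^2\le\iota(U'\cup H(e))\le p(U')+p(H(e))$. In both cases $\iota(U)\le p(U')+p(e)$.

Now average over who observes whom. Let $a_t$ be the maximum, over agents, of the expected $p$-weight of the agent's first $t$ observations. Each new partner is uniform and independent of the earlier ones, so $a_{t+1}\le a_t+\kappa(s/n+a_t)$. Thus $a_t\le(s/n)(e^{\kappa t}-1)$. A guess that is correct with probability $2/3$ has correlation $1/3$ with $\eta$, which forces $a_t\ge1/9$. Hence $\kappa t\ge\ln(1+n/(9s))\ge\frac19\ln(n/s)$. \qed

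\section{The protocol}\label{sec:upper}

The upper bound of Theorem~\ref{thm:main} is the case of the next theorem in which sources start with $\eta$ and the other agents with $0$.

\begin{theorem}\label{thm:upper}
Let $1\le s\le n/2$ be an integer. Suppose that agents start with values $z_u\in\{-1,0,1\}$, that at most $s^2$ of these are nonzero, and that $\eta\sum_uz_u\ge s$. There is a protocol, depending only on $W,n,s$, that takes $O(\cT)$ rounds and makes each agent output $\eta$ with probability at least $0.9$. Its rounds form $O(\log(n/s))$ predetermined blocks, during each of which no display changes. With $O(\log n/\gamma(1))$ more rounds, all agents are simultaneously correct with probability at least $0.9$.
\end{theorem}

A block of $\tau$ rounds takes $\lceil\tau/k\rceil$ rounds in parallel-$\pull(k)$, which gives the bound $O(\cT/k+\log(n/s))$ in that model.

Throughout, $M$ is a sufficiently large absolute constant, and $[z]_\theta=\max\{-\theta,\min\{z,\theta\}\}$. The protocol treats the two signs symmetrically, so we assume $\eta=+1$. We also assume $n\ge M$ until the end of Section~\ref{sec:finish}.

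\subsection{One stage}

Each agent $u$ has a real register $Z_u$. A stage has parameters $B>0$, $0<\alpha\le1$ and $x>0$, and starts with $|Z_u|\le B$ for all $u$. Let $(a,b)$ be a pair of messages attaining $\gamma(x)$. Let $\psi,\rho$ be given by Lemma~\ref{lem:basic} for $W_a$, $W_b$ and $\min\{x,1\}$. Put
\[
A=\alpha B,\qquad\theta=B-A,\qquad\tau=\lceil M/\rho\rceil\le4M/\gamma(x).
\]
Each agent $u$ acts as follows.
\begin{enumerate}
\item It computes its \emph{excess} $e_u=Z_u-[Z_u]_\theta\in[-A,A]$. It sets a \emph{flag} $f_u$ to $\operatorname{sign}(e_u)$ with probability $|e_u|/A$, and to $0$ otherwise.
\item For $\tau$ rounds, it displays $b$ if $f_u=+1$ and $a$ otherwise. It receives $Y_1^+,\dots,Y_\tau^+$.
\item For $\tau$ rounds, it displays $b$ if $f_u=-1$ and $a$ otherwise. It receives $Y_1^-,\dots,Y_\tau^-$.
\item It updates its register:
\[
R_u=\frac A{\tau\rho}\sum_{t=1}^\tau\big(\psi(Y_t^+)-\psi(Y_t^-)\big),\qquad Z_u\leftarrow[Z_u]_\theta+[R_u]_{A/4}.
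\]
\end{enumerate}
After the stage, $|Z_u|\le(1-3\alpha/4)B$.

Let $\pi^+$ and $\pi^-$ be the fractions of flags equal to $+1$ and $-1$. Put $d=\pi^+-\pi^-$ and $\pi=\pi^++\pi^-$, and note that $d^2\le\pi$. Given the flags, the $R_u$ are independent copies of a variable $R$ whose law depends only on $(\pi^+,\pi^-)$. This law makes sense for all real $\pi^\pm\ge0$ with $\pi\le1$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:R}
\E R=Ad,\qquad\Var R\le\frac{A^2}M(2x+\pi).
\end{equation}
Since $\E[Af_u]=e_u$, the sum of the registers would be conserved in expectation if $R$ were not truncated. We write $\mu=\E[R]_{A/4}$ for the mean of the truncated variable. The next lemma bounds the effect of truncation on the difference between two configurations.

\begin{lemma}\label{lem:response}
Suppose $\pi'^+\ge\pi^+$ and $\pi'^-\le\pi^-$, and mark the quantities associated with $(\pi'^+,\pi'^-)$ by primes. Then $R$ and $R'$ can be coupled so that $R\le R'$, and
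\[
(1-\zeta)\,A(d'-d)\le\mu'-\mu\le A(d'-d),
\]
where
\[
\zeta=\min\Big\{1,\ 64\Big(\max\{d^2,d'^2\}+\frac{2x+\max\{\pi,\pi'\}}M\Big)\Big\}.
\]
In particular, $|\mu|\le A|d|$.
\end{lemma}

\begin{proof}
Write $R=\sum_t\xi_t$ and $R'=\sum_t\xi'_t$ as in step 4. Each term has absolute value at most $A/M\le A/8$. By Lemma~\ref{lem:basic}(a), we can take the pairs $(\xi_t,\xi'_t)$ independent, with $\xi_t\le\xi_t'$. Truncation is nondecreasing and $1$-Lipschitz, which gives the upper bound.

For the lower bound, replace the $\xi_t$ by the $\xi'_t$ one at a time. When $\xi_t$ is replaced, let $R_{-t}$ be the current sum of the other terms. The truncated sum does not decrease, and it increases by exactly $\xi'_t-\xi_t$ if $|R_{-t}|\le A/8$. This event is independent of $(\xi_t,\xi_t')$. By the termwise version of \eqref{eq:R} and Markov's inequality for $R_{-t}^2$, it fails with probability at most $\zeta$. Summing over $t$ gives the lower bound.

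Exchanging $\pi^+$ and $\pi^-$ negates both $d$ and $\mu$. Comparing a pair with its exchange gives the last statement.
\end{proof}

\begin{lemma}\label{lem:monotone}
Two runs of a stage from register vectors $z\le z'$ (coordinatewise) can be coupled so that their flags satisfy $f\le f'$, and their new registers satisfy $Z\le Z'$ and $\E\|Z'-Z\|_1\le\|z'-z\|_1$.
\end{lemma}

\begin{proof}
Use one uniform random variable per agent to draw both its flags, so that $f\le f'$. Then use the coupling of Lemma~\ref{lem:response} independently for each agent. This gives $Z\le Z'$. Since $\E[nA(d'-d)]=\sum_u(e'_u-e_u)$,
\[
\E\sum_u(Z'_u-Z_u)\le\sum_u([z'_u]_\theta-[z_u]_\theta)+\sum_u(e'_u-e_u)=\sum_u(z'_u-z_u).\qedhere
\]
\end{proof}

\subsection{First phase: flattening the registers}

The registers start at $Z^0=(z_u)_u$. Let
\[
\alpha=10^{-4},\qquad r=1-3\alpha/4,\qquad B_j=r^j,\qquad x_j=\frac{s^2}{nB_j}.
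\]
Let $J\ge0$ be the first index with $B_J\le s/(400\sqrt n)$. The first phase runs the stages with parameters $(B_j,\alpha,x_j)$, for $0\le j<J$. We write $Z^j$ for the registers before stage $j$, and give the other quantities of that stage the index $j$.

If $J\ge1$, then $s<400\sqrt n$ and $B_J>s/(800\sqrt n)$, so $x_J\le800s/\sqrt n\le n$. Thus $J=O(\log(n/s))$, and in particular $J\le n$. On $[x_j,x_{j+1}]$ we have $\gamma\le\gamma(x_j)/r$, so stage $j$ lasts $O\big(\int_{x_j}^{x_{j+1}}dx/(x\gamma(x))\big)$ rounds. The phase therefore lasts $O(\cT)$ rounds.

\begin{lemma}\label{lem:phase1}
With probability at least $0.99$, we have $\sum_uZ_u^J\ge s/4$.
\end{lemma}

By Lemma~\ref{lem:monotone}, we may lower some initial values from $1$ to $0$ and assume $\sum_uZ_u^0=s$. Let $\hat Z^0$ be obtained from $Z^0$ by turning $s$ entries from $+1$ to $-1$. Couple the executions from $\hat Z^0$ and $Z^0$ by Lemma~\ref{lem:monotone}, and mark the quantities of the former by hats. Then $\hat Z^j\le Z^j$ and $\E\|Z^j-\hat Z^j\|_1\le2s$. The vector $\hat Z^0$ is a permutation of $-Z^0$, so $\hat Z^j$ has the law of a permutation of $-Z^j$. Consequently,
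\begin{equation}\label{eq:mean}
\Big|\E\sum_uh(Z_u^j)\Big|\le s\qquad\text{for every odd $1$-Lipschitz function $h$.}
\end{equation}

Two quantities measure the noise that enters the system. The first accounts for false alarms and the second for flags:
\[
N=\sum_{j<J}N_j,\quad N_j=nA_j^2x_j,\qquad\qquad F=\sum_{j<J}F_j,\quad F_j=nA_j^2\,\E\pi_j.
\]
Our choice of $x_j$ gives $N=\alpha^2s^2\sum_jB_j\le\frac43\alpha s^2$. We prove Lemma~\ref{lem:phase1} through three claims.

\begin{claim}\label{claim:var}
If $\Phi$ is $1$-Lipschitz for the $\ell_1$ norm and $j\le J$, then $\Var\Phi(Z^j)\le N+2F$.
\end{claim}

\begin{proof}
For $i\le j$ and $z\in[-B_i,B_i]^n$, let $\Phi_i(z)$ be the expectation of $\Phi(Z^j)$ when stage $i$ starts from $z$. Changing one coordinate at a time and using Lemma~\ref{lem:monotone}, we see that $\Phi_i$ is $1$-Lipschitz. As $\Phi_i(Z^i)$ is a martingale,
\[
\Var\Phi(Z^j)=\sum_{i<j}\E\Var\big(\Phi_{i+1}(Z^{i+1})\mid Z^i\big).
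\]
By the Efron--Stein inequality \cite{BLM13}, a function of independent variables $X_u$ that is $c$-Lipschitz in each of them has variance at most $c^2\sum_u\Var X_u$. We use this twice.

Given $Z^i$ and the flags, the variance of $\Phi_{i+1}(Z^{i+1})$ is at most $\sum_u\Var R_u\le nA_i^2(x_i+\pi_i)$, by \eqref{eq:R}. Next, by Lemma~\ref{lem:response}, changing one flag by $1$ changes the conditional mean of $\Phi_{i+1}(Z^{i+1})$ by at most $n\cdot A_i/n=A_i$. Given $Z^i$, this conditional mean thus has variance at most $A_i^2\sum_u\Var(f_u\mid Z^i)\le nA_i^2\,\E[\pi_i\mid Z^i]$. So the $i$-th term of the sum is at most $N_i+2F_i$.
\end{proof}

The next claim holds because raising a flag removes much more energy $\sum_uZ_u^2$ from the system than it injects.

\begin{claim}\label{claim:energy}
We have $F\le2\alpha s^2$, and hence $N+2F\le6\alpha s^2$.
\end{claim}

\begin{proof}
Consider stage $j$, and omit the index where it is clear. Put $H=\sum_u[Z_u]_\theta$. By \eqref{eq:mean} and Claim~\ref{claim:var}, $\E H^2\le s^2+N+2F$. Given the registers and the flags, the expectation of $\|Z^{j+1}\|_2^2$ is at most
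\[
\sum_u[Z_u]_\theta^2+2H\mu+n\,\E R^2.
\]
We bound the three terms in turn. First, $[Z_u]_\theta^2\le Z_u^2-2\theta|e_u|$, and $\E\sum_u2\theta|e_u|=(2/\alpha-2)F_j$. Second, $|\mu|\le A|d|$ gives $2H\mu\le H^2/n+nA^2\pi$. Third, \eqref{eq:R} gives $n\,\E R^2\le nA^2(2\pi+x)$. Together,
\[
\E\|Z^{j+1}\|_2^2\le\E\|Z^j\|_2^2-\Big(\frac2\alpha-5\Big)F_j+N_j+\frac{s^2+N+2F}n.
\]
Sum over $j<J$, using $J\le n$ and $\|Z^0\|_2^2\le s^2$. We get $(2/\alpha-7)F\le2s^2+2N\le3s^2$, which proves the claim.
\end{proof}

\begin{claim}\label{claim:signal}
We have $\E\sum_uZ_u^J\ge s/2$.
\end{claim}

\begin{proof}
Let $\Delta_j=\E\sum_u(Z^j_u-\hat Z^j_u)=2\,\E\sum_uZ_u^j$, so that $\Delta_0=2s$. Put $X_j=nA_j(d_j-\hat d_j)\ge0$. Let $\zeta_j$ be the quantity $\zeta$ of Lemma~\ref{lem:response} for the flags of the two executions in stage $j$. The computation in Lemma~\ref{lem:monotone}, now with the lower bound of Lemma~\ref{lem:response}, gives
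\[
\Delta_{j+1}\ge\Delta_j-\E[X_j\zeta_j].
\]

Given $Z^j$, the variable $nA_jd_j$ has mean $\sum_ue_u$ and variance at most $nA_j^2\,\E[\pi_j\mid Z^j]$. The excess is an odd $1$-Lipschitz function of the register. By \eqref{eq:mean} and the last two claims,
\[
\E(nA_jd_j)^2\le s^2+6\alpha s^2+F_j\le2s^2.
\]
The same holds for $\hat d_j$, so $\E X_j^2\le9s^2$.

Put $\omega_j=s^2/(nA_j^2)$. We have just seen that $\E d_j^2\le2\omega_j/n$. Also $x_j\le\omega_j$, and $\E\pi_j\le\omega_j$ because $F_j\le s^2$. The hatted quantities obey the same bounds. Hence
\[
\E\zeta_j^2\le\E\zeta_j\le256\,\omega_j\Big(\frac1n+\frac1M\Big)\le\frac{512\,\omega_j}M.
\]
The $\sqrt{\omega_j}$ form a geometric sequence of ratio $1/r$, and $\sqrt{\omega_j}\le400/\alpha$ for $j<J$. By Cauchy--Schwarz,
\[
\Delta_0-\Delta_J\le3s\sqrt{\frac{512}M}\,\sum_{j<J}\sqrt{\omega_j}\le3s\sqrt{\frac{512}M}\cdot\frac{1600}{3\alpha^2}.
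\]
This is at most $s$ if the absolute constant $M$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase1}]
By the three claims, the sum $\sum_uZ_u^J$ has mean at least $s/2$ and variance at most $6\alpha s^2$. By Chebyshev's inequality, it is below $s/4$ with probability at most $96\alpha<0.01$.
\end{proof}

\subsection{Second phase and proof of Theorem \ref{thm:upper}}\label{sec:finish}

When the current bound on the registers is $B$, we call $\frac1{nB}\sum_uZ_u$ the \emph{bias}. On the event of Lemma~\ref{lem:phase1}, the bias after the first phase is at least
\[
y_0=\max\{100/\sqrt n,\ s/(4n)\}.
\]
Let $I\ge0$ be the least integer with $2^Iy_0\ge1/32$, so that $I\le\log_2(n/s)$. The second phase consists of $I$ stages with $\alpha=1$ and $x=1$. Each of them divides $B$ by $4$.

\begin{claim}
If such a stage starts with bias at least $y$, where $0<y\le1/32$, then it ends with bias at least $2y$, except with probability at most $40/(ny^2)$.
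\end{claim}

\begin{proof}
Here $A=B$ and $\theta=0$. Suppose $0\le d\le1/32$, and apply Lemma~\ref{lem:response} to $(\pi^-,\pi^+)$ and $(\pi^+,\pi^-)$. As $\zeta\le64(2^{-10}+3/M)\le1/4$, we get $\mu\ge\frac34Bd$. Since $\mu$ is nondecreasing in $\pi^+$, it follows that $\mu\ge\frac34B\min\{d,1/32\}$ whenever $d\ge0$.

The mean of $d$ is the bias, and its variance is at most $1/n$. So $d\ge5y/6$ except with probability $36/(ny^2)$. Given such flags, the new bias is an average of $n$ independent variables in $[-1,1]$ with mean $4\mu/B\ge5y/2$. It is below $2y$ with probability at most $4/(ny^2)$.
\end{proof}

The failure probabilities of the $I$ stages sum to at most $\frac43\cdot40/(ny_0^2)<0.01$. So with probability at least $0.98$, the second phase ends with bias at least $1/32$.

Finally, the agents run one more stage with $\alpha=x=1$, and each agent $u$ outputs the sign of $R_u$, breaking ties at random. Except with probability $4096/n$, we have $d\ge1/64$. Then \eqref{eq:R} gives $\Pr(R_u\le0)\le3\cdot4096/M$. The total failure probability is below $0.1$. The second phase and this last stage take $O(\log(n/s)/\gamma(1))$ rounds. This is $O(\cT)$, because $\cT\ge2\ln(n/s)/\gamma(1)$.

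To make all agents correct, replace $M$ by $M'=M\ln n$ in the last stage. Then $R_u/A$ is a sum of independent terms bounded by $1/M'$, of total variance at most $3/M'$. Bernstein's inequality \cite{BLM13} gives $\Pr(R_u\le0)\le e^{-\Omega(M')}\le n^{-2}$, and a union bound applies.

It remains to treat $n<M$. In this case we run only the last stage, with $B=1$ and with $30M^3$ in place of $M$. The flags equal the initial values, so $d\ge1/n$. By \eqref{eq:R} and a union bound, some agent errs with probability at most $3n^3/(30M^3)\le0.1$. This completes the proof of Theorem~\ref{thm:upper}, and hence of Theorem~\ref{thm:main}. \qed

\section{Persistent contacts}

In this section we prove Theorem~\ref{thm:persistent}. Let $\delta>0$ be the smallest entry of $W$, and let $l_0=\lceil2K^{-1}\ln n\rceil$. Jensen's inequality gives $\Lambda(\beta)\ge\beta K$. So $\varphi$ is nondecreasing, and $\varphi(l)=1$ for $l\ge l_0$.

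\subsection{The lower bound}

Consider a protocol with $T$ rounds. Fix the source $v_0$, the opinion $\eta$ and the random string. For each agent $u$ and each $i\le T$, draw in advance the partner and the lifetime $L_{u,i}$ of the $i$-th contact of $u$. We compare the real execution with two others.
\begin{itemize}[noitemsep]
\item Under $\Pr_1$, contacts with lifetime above $l_0$ choose their partner u.a.r.\ among the non-sources.
\item Under $\Pr_0$, all contacts do so.
\end{itemize}
Under $\Pr_0$, the law of the view of a non-source does not depend on $\eta$. The real execution can be coupled to agree with $\Pr_1$ except with probability $nT\cdot\Pr(L>l_0)/n\le T\cE$. It remains to compare $\Pr_1$ with $\Pr_0$, and for this we condition on the lifetimes.

The transcript now determines all displays and the rounds in which contacts end. The joint probability of the partners and the transcript is a product over contacts. So the partners are independent given the transcript up to any round.

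Consider a round of a contact $(u,i)$ with $L_{u,i}\le l_0$. For each agent $v$, let $\ell_v=\prod_tW_{\sigma_v(t)}(y_t)$. Here $t$ ranges over the earlier rounds of the contact, $y_t$ is the symbol received by $u$, and $\sigma_v(t)$ is the display of $v$. Under $\Pr_1$, the posterior probability that the partner is the source is $w=\ell_{v_0}/\sum_v\ell_v$. If $Q$ is the conditional law of the next symbol of $u$ under $\Pr_0$, then its conditional law under $\Pr_1$ is $(1-w)Q+wW_{\sigma_{v_0}}$. All entries of $Q$ are at least $\delta$, so the $KL$ divergence between the two laws is at most $w^2/\delta$. For contacts with lifetime above $l_0$ the two laws coincide.

Fix $h\le L_{u,i}$, and consider the $h$-th round of the contact. Set $w=0$ if this round does not take place. By the definition of a posterior,
\[
\E_1w^2=\tfrac1n\,\E_1[w\mid\text{the partner is }v_0].
\]
For $0\le\beta\le1$, the convexity of $z\mapsto z^{-\beta}$ gives
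\[
w\le w^\beta\le\Big(\frac{\ell_{v_0}}{\sum_{v\ne v_0}\ell_v}\Big)^\beta\le(n-1)^{-\beta}\cdot\frac1{n-1}\sum_{v\ne v_0}\Big(\frac{\ell_{v_0}}{\ell_v}\Big)^\beta.
\]
Suppose that the partner is $v_0$. Whatever the displays are, each round of the contact multiplies $(\ell_{v_0}/\ell_v)^\beta$ by a factor whose conditional mean is at most $e^{\Lambda(\beta)}$. Choosing the best $\beta$, we obtain $\E_1w^2\le2\varphi(L_{u,i})/n$.

By the chain rule, the divergence between the laws of the transcript under $\Pr_1$ and $\Pr_0$ is at most $\sum_{u,i}2l_0\varphi(L_{u,i})/(\delta n)$. Its average over the lifetimes is at most $2Tl_0\cE/\delta$. By Pinsker's inequality, the views of a non-source under the two opinions are at total variation distance at most
\[
2T\cE+2\sqrt{Tl_0\cE/\delta}.
\]
Convergence therefore requires $T=\Omega(1/(\cE\log n))$. \qed

\subsection{The upper bound}

Divide time into epochs of $l_0$ rounds. Every agent ends its contact at the end of each epoch, and uses only the first contact of each epoch. During an epoch it displays a word of $\Sigma^{l_0}$ chosen at the start of the epoch. An epoch is then one round of parallel-\pull over a channel $\hat W$. The messages of $\hat W$ are words, and its output is a noisy prefix of length $L'=\min\{L,l_0\}$. Let $\hat\gamma$ and $\hat\Gamma$ be the functions $\gamma$ and $\Gamma$ of this channel.

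Keeping only the first symbol cannot increase the $f$-divergence $D_1$, so $\hat\gamma(1)\ge\gamma(1)$. Lemma~\ref{lem:basic}(c) then gives $\hat\gamma(1/n)=\Omega(\hat\Gamma(1/n))$. By Theorem~\ref{thm:main} and the monotonicity of $\hat\gamma$,
\begin{equation}\label{eq:epochs}
T_L^*=O\big(l_0\log n\,/\,\hat\Gamma(1/n)\big).
\end{equation}
It remains to bound $\hat\Gamma(1/n)$ from below.

First take two constant words whose letters attain $K$. If $L'=l_0$, their log-likelihood ratio has mean at least $2\ln n$ and variance $O(\log n)$. So it exceeds $\ln n$ with probability at least $1/2$. Thus $\hat\Gamma(1/n)\ge\Pr(L\ge l_0)/2$, and \eqref{eq:epochs} gives the last bound of the theorem.

For the general bound, note that $\cE=\E\varphi(L')$. Choose $l\le l_0$ with $\Pr(L'=l)\varphi(l)\ge\cE/l_0$. Let $\Lambda_{ab}$ be the function that the pair $(a,b)$ contributes to the maximum defining $\Lambda$. For a distribution $\nu$ on pairs, the expression
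\[
-\beta\ln n+l\sum_{a,b}\nu_{ab}\Lambda_{ab}(\beta)
\]
is linear in $\nu$ and convex in $\beta$. By the minimax theorem, some $\nu$ makes it at least $\ln\varphi(l)$ for all $\beta\in[0,1]$. Choose words $\mathbf a,\mathbf b$ whose first $l$ positions contain each pair $(a,b)$ a number of times that is within $1$ of $l\nu_{ab}$.

Let $\ell$ be the likelihood ratio of $\mathbf b$ to $\mathbf a$ on the first $l$ symbols, when $\mathbf b$ is displayed. Put $X=\ln(\ell/n)$ and $g(\beta)=\ln\E e^{\beta X}$. Then $g\ge\ln\varphi(l)-O(1)$ on $[0,1]$. Let $\beta_0$ minimize $g$ on $[0,1]$, and let $\tilde\E$ denote expectation after tilting the law by $e^{\beta_0X}$. We have
\[
\E\min\{1,e^X\}=e^{g(\beta_0)}\,\tilde\E\,e^{m(X)},\qquad\text{where } m(z)=\min\{-\beta_0z,(1-\beta_0)z\}.
\]
Under the tilted law the symbols remain independent, so $X$ has variance $O(l)$. Its mean is $g'(\beta_0)$. This mean is zero if $0<\beta_0<1$, nonnegative if $\beta_0=0$, and nonpositive if $\beta_0=1$. In every case the $1$-Lipschitz function $m$ vanishes at the mean. Jensen's inequality now gives $\tilde\E e^{m(X)}\ge e^{-O(\sqrt l)}$. Therefore
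\[
\hat\Gamma(1/n)\ge\Pr(L'=l)\,\varphi(l)\,e^{-O(\sqrt l)}\ge\cE\,e^{-O(\sqrt{\log n})},
\]
and \eqref{eq:epochs} completes the proof of Theorem~\ref{thm:persistent}. \qed

\appendix

\section{Proofs of the corollaries}\label{app:cor}

We use the elementary estimate
\begin{equation}\label{eq:integral}
\int_{s^2/n}^n\frac{dx}{x\min\{x,1\}}=\Theta\Big(\frac n{s^2}+\log\frac ns\Big)\qquad\text{for }1\le s\le n/2.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
(a) By dominated convergence, $\gamma(0^+)=\max_{a,b}W_b(\{w_a=0\})$. This is positive exactly when the stated event exists, and then $\cT=\Theta(\log n)$. Otherwise $\cT\ge\frac12\ln n/\gamma(n^{-1/2})=\omega(\log n)$.

(b) By monotone convergence, $\gamma(x)/x\to\max_{a,b}\chi^2(W_b\|W_a)$ as $x\to0$. If the limit is finite, then $\gamma(x)=\Theta(\min\{x,1\})$ and \eqref{eq:integral} applies. Otherwise, for each $C$ we have $\gamma(x)\ge Cx$ for all small $x$, so $\cT\le n/C+O_C(\log n)$.

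(c) With finitely many outputs, all the $\chi^2$ divergences are finite unless the event in (a) exists.

(d) Let $W_a$ have mean $1$ and $W_b$ mean $r$. The ratio $\ell=w_b/w_a$ satisfies $W_b(\ell>t)=(rt)^{-1/(r-1)}$ for $t\ge1/r$. Hence
\[
\E_{W_b}\min\{1,x\ell\}=x\int_0^{1/x}W_b(\ell>t)\,dt
\]
has order $x$, $x\log(2/x)$ and $x^{1/(r-1)}$ in the three cases. The other ordered pairs have bounded likelihood ratio, and contribute $O(x)$ to $\Gamma(x)$. Apply Lemma~\ref{lem:basic}(c) and integrate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
For $x\le1$,
\[
\gamma(x)=\frac{x\eps^2}{(1+x)\delta+x\eps}+\frac{x\eps^2}{(1+x)\delta+\eps},
\]
and the first term is the larger one. So $1/\gamma(x)=\Theta\big(\delta/(\eps^2\min\{x,1\})+1/\eps\big)$ for all $x>0$. Now apply \eqref{eq:integral}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:persistent}]
On $[0,\infty)$ the function $\Lambda$ is convex, with $\Lambda(0)=0$, $\Lambda'(0^+)=K$ and $\Lambda(\beta)\ge\beta K$. In particular, it is strictly increasing and unbounded. Part (a) follows at once from these facts and Theorem~\ref{thm:persistent}.

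(b) If $\beta\le1$ and $\beta<\beta^*$, then $pe^{\Lambda(\beta)}<1$, so $\cE\le n^{-\beta}\,\E e^{L\Lambda(\beta)}=O(n^{-\beta})$. Conversely, we always have $\cE\ge1/n$. Let $\lambda>0$ be a subgradient of $\Lambda$ at $\beta^*$, and let $l=\lceil\lambda^{-1}\ln n\rceil$. For all $\beta\in[0,1]$,
\[
-\beta\ln n+l\Lambda(\beta)\ge-\beta\ln n+l\Lambda(\beta^*)+l\lambda(\beta-\beta^*)\ge-\beta^*\ln n+l\ln(1/p)-O(1).
\]
Hence $\cE\ge(1-p)p^{l-1}\varphi(l)=\Omega(n^{-\beta^*})$.

(c) The condition is sufficient by the last bound of Theorem~\ref{thm:persistent}. For necessity, taking $\beta=1$ and $\beta=0$ gives
\[
\cE\le n^{-1/2}+\Pr\big(L>\ln n/(2\Lambda(1))\big).
\]
If $T_L^*$ is polylogarithmic, then $\cE\ge(\log n)^{-O(1)}$. Now take $n=\lceil e^{2\Lambda(1)l}\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:detect}]
Choose messages $a,b$ and an event $E$ with $c=W_b(E)-W_a(E)>0$. For $t=\lceil(n/s^2)^{1/3}\rceil$ rounds, the sources display $b$ if $\eta=+1$ and $a$ otherwise. An agent that sees no source sets $z_u=0$. An agent whose first observation of a source is $y$ draws $z_u\in\{-1,1\}$ with mean $\mathbf 1_E(y)-(W_a(E)+W_b(E))/2$. Averaged over $y$, this mean is $\eta c/2$.

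Given $\eta$, the $z_u$ are independent. The expected number of nonzero values is $\nu=n(1-(1-s/n)^t)=\Theta((ns)^{1/3})$. Put $s'=\lfloor c\nu/4\rfloor$. With probability $1-o(1)$, we have $\eta\sum_uz_u\ge s'$, and at most $2\nu\le s'^2$ values are nonzero. The agents now ignore detectability and run the protocol of Theorem~\ref{thm:upper} with parameter $s'$. Since $\gamma(x)\ge\gamma(1)\min\{x,1\}$, estimate \eqref{eq:integral} shows that this takes $O(n/s'^2+\log n)=O((n/s^2)^{1/3}+\log n)$ rounds.
\end{proof}

\end{document}
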